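# When the Handshake Backfires: Persistent Underpricing by Adaptive Market Agents under Bounded Illiquidity

Claude

*Autonomous unpublished manuscript*

## Abstract

Foscari et al. (2025) study a repeated game in which a market maker and a market taker, each maximizing mark-to-market wealth, learn to push the price above fundamentals. Their strategies let illiquidity take any value. We ask how much of this freedom is needed. We take lognormal shocks and power-law impact, and confine illiquidity, relative to the price, to a band $[\lambda,\Lambda]$. Myopic incentives keep their direction, but the outcome can reverse.

Suppose first that orders are at least a fixed positive fraction of trading capacity. With fixed liquidity, concave impact and equally likely buys and sells, every learning rule that converges to the myopic equilibrium generates persistent *underpricing*. For a general band we find an explicit threshold $r^\star$: if the floor on orders is small enough, these rules overprice when $\Lambda/\lambda>r^\star$ and underprice when $\Lambda/\lambda<r^\star$. Both results also hold for projected stochastic gradient ascent with small steps. With no floor and square-root impact, its Gaussian gradient noise alone causes underpricing, provided the band is narrow and the taker may use nearly all its capacity.

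## 1 Introduction

An investor who holds an asset gains, on paper, whenever its price rises. If she looks one period ahead, she wants each purchase to be large and each sale to be small. Over many periods, however, she can only buy back what she has sold, so she ends up buying in blocks and selling in slices. When price impact is concave, the slices move the price more than the blocks do.

This paper shows that this effect limits the overpricing results of Foscari et al. (2025). They prove that a maker and a taker whose updates satisfy a progress condition reach strategies under which the price outgrows its fundamental value. In their parameterization, the maker rescales illiquidity by the inverse square root of the remaining trading capacity. An arbitrarily small purchase can then raise the price by a fixed percentage. We keep their trading protocol, their taker and their notion of mispricing, and require only that illiquidity stay between two positive multiples of the price.

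**Contributions.** All results assume lognormal shocks of positive variance.

- We show that the overpricing region changes sides. With fixed liquidity, concave impact and equally likely buys and sells, every profile that trades in both directions and satisfies the overpricing criterion of Foscari et al. generates persistent underpricing (Section 2).
- We find how much discretion the maker needs. For a small positive floor on order sizes, myopic learning overprices above an explicit value $r^\star$ of $\Lambda/\lambda$ and underprices below it. For square-root impact and equally likely buys and sells, $r^\star$ exceeds $1$, and it tends to about $1.4845$ as the cap on orders approaches full capacity. We also give a sufficient condition for underpricing with no floor (Section 3).
- We bound what any strategy can achieve. Under square-root impact, an illiquidity cap of order $o(P^{3/2})$ rules out a positive long-run growth rate of wealth, and the exponent $3/2$ is optimal (Section 4).

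**Modeling remarks.** The case $\lambda=\Lambda$ with exponent $1/2$ is the usual square-root law with a constant prefactor. A wider band describes a maker with limited discretion over depth. Our results do not contradict the theorems of Foscari et al., which concern their own parameterization. They show where those theorems stop extending. In particular, those authors expect their mechanism to be insensitive to the shape of the impact function. Under bounded illiquidity, that shape can decide the sign of the mispricing.

**Technical challenges.** In the original model, a fixed profile has i.i.d. mispricing increments. Here the increments depend on inventory, cash and price, and a player's cash could shrink as fast as the price does. We prove that this has probability zero in the cases we study, which leaves a one-dimensional inventory chain. Its stationary law is not explicit, so we determine the sign of the drift through a convex-order comparison and a small-order limit.

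**Related work.** Nonlinear permanent impact is known to let deliberately designed round trips move prices (Huberman and Stanzl, 2004). We use the same effect. Our question is which round trips myopic learners produce without intending to. Appendix A gives further discussion.

## 2 Model

### 2.1 Two-player game

We recall the protocol of Foscari et al. Each player $p\in\{\mathbb M,\mathbb T\}$ holds cash $C^p_t$ and inventory $I^p_t$, and has wealth $W_t^p=C^p_t+P_tI^p_t$. In round $t$, the taker buys a signed quantity $Q_t$ from the maker at unit price $P_t+\delta_t$. Total cash $C$ and total inventory $I$ are conserved. The market and fundamental prices follow
$$P_{t+1}=(P_t+\delta_t)\varepsilon_{t+1},\qquad F_{t+1}=F_t\varepsilon_{t+1},\qquad F_1=P_1>0 .$$

**Assumption 1.** The variables $\log\varepsilon_t$ are i.i.d. $\mathcal N(-\sigma^2/2,\sigma^2)$ with $\sigma>0$.

The *mispricing* is $M_t=\log(P_t/F_t)$, and its increments are $j_t=\log(1+\delta_t/P_t)$. *Persistent overpricing* means $M_t\to\infty$ almost surely, and *persistent underpricing* means $M_t\to-\infty$ almost surely. Both notions are relative to $F_t$, which itself tends to zero.

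Play is *feasible* if prices stay positive and each player keeps cash above $c\ge0$ and inventory above $i\ge0$. We assume this holds initially. Write
$$L=I-2i,\qquad z_t=I^{\mathbb M}_t-i,\qquad y^p_t=(C^p_t-c)/P_t .$$
Thus $z_t$ and $L-z_t$ are the free inventories of the maker and the taker, and $y_t^p$ is free cash measured in shares. The taker's capacities to buy and to sell are
$$A_t=\min\{z_t,\,y^{\mathbb T}_t\},\qquad B_t=\min\{L-z_t,\,y^{\mathbb M}_t\}.$$

### 2.2 Strategy profiles

**Parameterization 1.** Fix a buy probability $\varphi\in(0,1)$, an exponent $\theta>0$, a band $0<\lambda\le\Lambda$, and a floor and cap $0\le\underline k<K<1$. A profile is a point $\pi=(v_\alpha,k_\alpha,v_\beta,k_\beta)$ of the box
$$\mathcal X=\big([\lambda,\Lambda]\times[\underline k,K]\big)^2 .$$
With $a=k_\alpha^{1/\theta}$ and $b=k_\beta^{1/\theta}$, it plays
$$
\begin{aligned}
Q_t&=aA_t, & \delta_t&=v_\alpha P_t\,Q_t^{\theta} &&\text{with probability }\varphi,\\
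Q_t&=-bB_t, & \delta_t&=-v_\beta P_t\,|Q_t|^{\theta} &&\text{with probability }1-\varphi .
\end{aligned}
$$

For $\theta=1/2$, the quantities are those of Foscari et al. Their illiquidity coefficients $v_\alpha P_t/\sqrt{A_t}$ and $-v_\beta P_t/\sqrt{B_t}$ are replaced by $v_\alpha P_t$ and $-v_\beta P_t$. We write
$$r=\Lambda/\lambda,\qquad \bar a=K^{1/\theta},\qquad \underline b=\underline k^{1/\theta},\qquad x=\Lambda L^\theta .$$

**Assumption 2.** $x<1$ and $\bar a(1+x)<1$.

Since $|\delta_t|\le xP_t$, this keeps prices positive and makes every purchase cost less than the buyer's free cash. Hence every sequence of profiles is feasible.

Let $\mathcal F_t$ be the history at the start of round $t$. The direction of the trade in round $t$, the shock $\varepsilon_{t+1}$ and $\mathcal F_t$ are mutually independent. A *learning rule* is any sequence of $\mathcal F_t$-measurable profiles $\pi_t\in\mathcal X$.

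**Definition 1 (Tracking).** A rule *tracks $\pi$ with error $d$* if there is a constant $R$ such that, for all $t$ and $n$,
$$\mathbb E\Big[\sum_{s=t}^{t+n-1}\|\pi_s-\pi\|^2\,\Big|\,\mathcal F_t\Big]\le R+dn .$$

### 2.3 Overpricing and underpricing profiles

Let $\underline k>0$. While cash does not bind, the share $z_t/L$ follows the *inventory chain*
$$\zeta\mapsto(1-a)\zeta\ \text{ on a buy},\qquad \zeta\mapsto\zeta+b(1-\zeta)\ \text{ on a sell}.\tag{1}$$
Both maps are contractions of $[0,1]$, so the chain has a unique stationary law. With $\zeta$ drawn from it, define
$$m(\pi)=\varphi\,\mathbb E\log\!\big(1+v_\alpha(La\zeta)^\theta\big)+(1-\varphi)\,\mathbb E\log\!\big(1-v_\beta(Lb(1-\zeta))^\theta\big).\tag{2}$$
The next result shows that this number governs the market with cash constraints, from any feasible endowments.

**Theorem 2.1 (Long-run mispricing).** *Let $\underline k>0$, and let $\pi\in\mathcal X$ satisfy $m(\pi)<\sigma^2/2$.*

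1. *If $\pi_t\to\pi$ almost surely, then $M_t/t\to m(\pi)$ almost surely.*
2. *For every $\epsilon>0$ there is $d>0$ such that every rule tracking $\pi$ with error $d$ satisfies $\limsup_t|M_t/t-m(\pi)|\le\epsilon$ almost surely.*

With fixed liquidity and balanced order flow, we can find the sign of $m$ without knowing the stationary law.

**Theorem 2.2 (Reversal).** *Let $\varphi=1/2$, $\lambda=\Lambda$, $\theta\le1$ and $\underline k>0$.*

1. *If $k_\alpha\ge k_\beta$, then $m(\pi)<0$ and $\pi$ generates persistent underpricing.*
2. *If $k_\alpha<k_\beta$ and $\theta<1$, then $\pi$ generates persistent overpricing for all sufficiently small $\lambda$, the other parameters being fixed.*

The overpricing criterion of Foscari et al. (Theorem 2.5) is
$$\varphi\log(1+v_\alpha k_\alpha)+(1-\varphi)\log(1-v_\beta k_\beta)>0 .$$
For $\varphi=1/2$ and $v_\alpha=v_\beta$, it forces $k_\alpha>k_\beta$. So in the setting of Theorem 2.2, every profile that meets their criterion underprices.

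## 3 Incentives and learning dynamics in the myopic case

### 3.1 The one-shot game

The expected one-round gain of player $p$ is
$$\mathbb E[W^p_{t+1}-W^p_t\mid\mathcal F_t]=I_t^p\,\mathbb E[\delta_t\mid\mathcal F_t]=P_tI^p_t\big(\varphi A_t^\theta\,v_\alpha k_\alpha-(1-\varphi)B_t^\theta\,v_\beta k_\beta\big).$$
As in the original game, both players want $v_\alpha k_\alpha$ to be large and $v_\beta k_\beta$ to be small. If $\underline k>0$, then in every state the profile
$$\pi^\circ=(\Lambda,\,K,\,\lambda,\,\underline k)$$
consists of strictly dominant strategies and maximizes both payoffs. We call it the *myopic equilibrium*.

We also consider the gradient scheme of Foscari et al. (Remark 3.4) for the reduced objective $v_\alpha k_\alpha-v_\beta k_\beta$, with a common step size and projection onto our box.

**Algorithm 1 (Projected stochastic gradient ascent, PSGA).** Start anywhere in $\mathcal X$. After each round, select the $\alpha$-block with probability $\varphi$ and the $\beta$-block otherwise. Update the selected pair by
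$$v^{t+1}=\Pi_{[\lambda,\Lambda]}\big(v^t\pm\eta(k^t+\xi'_t)\big),\qquad k^{t+1}=\Pi_{[\underline k,K]}\big(k^t\pm\eta(v^t+\xi_t)\big),$$
with sign $+$ for $\alpha$ and $-$ for $\beta$. The noise variables are $\mathcal N(0,\tau^2)$ with $\tau\ge0$. Block choices and noise variables are independent of each other, of the past, and of the trade directions and shocks.

**Lemma 3.1.** *Let $X_t$ be the distance of one coordinate of PSGA from its value in $\pi^\circ$. Assume that the coordinate belongs to the taker or that $\underline k>0$. There is a constant $D$, independent of $\eta$, such that for all $t$ and $n$,*
$$\mathbb E\Big[\sum_{s=t}^{t+n-1}X_s^2\,\Big|\,\mathcal F_t\Big]\le D/\eta+D\eta^2n .$$
*For the taker's coordinates, this holds whatever rule the maker uses.*

**Definition 2 (Myopic learning).** *Myopic learning* means either any rule with $\pi_t\to\pi^\circ$ almost surely, or PSGA with any noise level and a sufficiently small step size. How small may depend on all other parameters.

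For $\underline k>0$, the first class includes myopic best response and noiseless gradient ascent with any step size.

### 3.2 A sharp threshold for learning to overprice

Let $N_0,N_1,\dots$ be i.i.d. with $\mathbb P(N_l=n)=\varphi(1-\varphi)^n$ for $n\ge0$. This is the law of the number of sells between two buys, and its mean is $\nu=(1-\varphi)/\varphi$. Define
$$\bar N=\sum_{l\ge0}\bar a(1-\bar a)^lN_l,\qquad r^\star=\frac{\nu}{\mathbb E[\bar N^\theta]} .$$

**Theorem 3.2 (Threshold).** *Fix all parameters except the floor.*

1. *If $r<r^\star$, myopic learning generates persistent underpricing for every sufficiently small $\underline k>0$. For $\theta\le1$, any $\underline k>0$ with $r(1+\nu\underline b/\bar a)<r^\star$ suffices.*
2. *If $r>r^\star$, myopic learning generates persistent overpricing for every sufficiently small $\underline k>0$.*
3. *If $r=1$, $\varphi=1/2$ and $\theta\le1$, myopic learning generates persistent underpricing for every $\underline k\in(0,K)$.*

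*In each case $|M_t|$ grows linearly in $t$ almost surely.*

**Remark 3.3 (Size of the threshold).** The variable $\bar N$ is a weighted average of the $N_l$. For $\theta<1$, Jensen's inequality therefore gives
$$\nu^{1-\theta}<r^\star\le \mathbb E[N_0]/\mathbb E[N_0^\theta].$$
The upper bound exceeds $1$ and is the limit of $r^\star$ as $K\to1$, a limit that Assumption 2 permits when $x$ is small. Thus the reversal can occur at every buy probability, however close to one.

At $\varphi=1/2$, the threshold is above, equal to or below $1$ according as impact is strictly concave, linear or strictly convex. For $\varphi=\theta=1/2$, its limit is
$$\Big(\sum_{n\ge1}2^{-n-1}\sqrt n\Big)^{-1}\approx1.4845 .$$
The maker must then be able to make purchases move the price about 48% more than sales of the same size.

Learning can also destroy overpricing that is already present. Start at a profile from Theorem 2.2(2). Keeping it gives $M_t\to\infty$, whereas myopic learning gives $M_t\to-\infty$. Along the same shocks, total wealth $C+IP_t$ is eventually lower under learning.

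### 3.3 Underpricing without a floor

If $\underline k=0$ and gradients are exact, the taker eventually stops selling. Total purchases are then finite, and for $\theta=1/2$ the Cauchy–Schwarz inequality gives $M_t=O(\sqrt t)$. With noisy gradients, small sales keep occurring and can play the role of the floor. Let $\psi(k)=(1+\sqrt{1-k^2})/k$.

**Theorem 3.4 (Underpricing from gradient noise).** *Let $\theta=1/2$, $\underline k=0$ and $\tau>0$, and suppose that*
$$r\,\psi(K)\,\big[1-(2-\sqrt2)\varphi(1-\varphi)\big]<1.\tag{3}$$
*Let the taker follow PSGA and the maker follow any rule within the band. There are constants $c_1,c_2>0$ such that, for all sufficiently small $\eta$, almost surely*
$$-c_2\eta\le\liminf_t M_t/t\le\limsup_t M_t/t\le-c_1\eta .$$

For every $\varphi$, condition (3) holds when $r$ and $K$ are close enough to $1$. One instance is $\varphi=1/2$, $K=0.99$ and $\lambda=\Lambda=0.02/\sqrt L$, with any $\sigma,\tau>0$. We do not claim that (3) is necessary.

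## 4 Farsighted objectives

The farsighted objective of Foscari et al. is $J^p=\lim_T\frac1T\mathbb E\log(W^p_T/W^p_1)$. Their profiles can make it positive. Since $A_t\le C/P_t$, those profiles use an ask illiquidity of at least $v_\alpha P_t^{3/2}/\sqrt C$. We show that this order of growth is unavoidable.

In this section we drop Parameterization 1. We allow all feasible history-dependent strategies of the original protocol, where $\delta_t=\alpha_t\sqrt{Q_t}$ on buys and $\delta_t=\beta_t\sqrt{-Q_t}$ on sells, with $\beta_t\le0\le\alpha_t$.

**Theorem 4.1.** *Let $c>0$. Suppose that $\alpha_t\le\bar\alpha(P_t)$ for a nondecreasing function with $\bar\alpha(P)=o(P^{3/2})$ as $P\to\infty$. Then every feasible profile satisfies*
$$\sup_t\mathbb E\sqrt{P_t}<\infty,\qquad J^{\mathbb M}=J^{\mathbb T}=0,\qquad \limsup_tM_t/t\le\sigma^2/2\ \text{ a.s.}$$
*Conversely, some feasible profile has $\alpha_t/P_t^{3/2}$ bounded by a constant and $\liminf_T\frac1T\mathbb E\log W^p_T>0$ for both players.*

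## 5 Conclusion

A shared interest in higher prices is not enough for myopic agents to produce them. The outcome also depends on whether the maker can make the two sides of the market different enough to offset the concavity of impact. Theorem 3.2 gives the required difference for small floors on order size. We leave open the critical case $r=r^\star$ in general, the exact threshold for noisy learning without a floor, and the long-run rate when $m(\pi)\ge\sigma^2/2$.

## A Related work discussion

One line of work asks which impact laws permit manipulation. Huberman and Stanzl (2004) show that time-independent permanent impact must be linear to exclude it. Gatheral (2010) and Lee (2026) treat transient impact, and Lee's construction alternates two trading rates with zero net volume and nonzero mean impact. Knuteson (2016) argues that a large holder can create mark-to-market gains by buying when impact is high and selling when it is low. These are the two forces that meet at our threshold: concavity works against the learners, and asymmetric liquidity works for them. In those papers the schedule is chosen to exploit one of the forces. Here it results from one-round incentives and portfolio constraints.

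A second line studies prices set by learning agents, following work on algorithmic collusion such as Calvano et al. (2020). The closest paper is Foscari et al. (2025), from which we take the protocol, the definitions and the gradient scheme. Zhou et al. (2026) use a fixed square-root law and find manipulation cycles, through simulation and a mean-field reduction, for an agent trained on long-horizon returns. Onger and Foscari (2026) study no-internal-regret learning among competing makers. We are not aware of an earlier proof of the reversal or of the threshold.

Several of our tools are standard. For random contractions, see Diaconis and Freedman (1999). For comparing Markov chains in convex order through their kernels, see Müller and Stoyan (2002). Lemma 3.1 is a drift bound for a reflected random walk. Step 3 of Lemma B.1 uses the idea that volatility benefits a rebalanced portfolio (Dempster et al., 2007).

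## B Technical appendix

Under Parameterization 1, we have $|j_t|\le\bar j:=-\log(1-x)$. Throughout, let $\chi=1-\mathbb E\sqrt{\varepsilon_t}=1-e^{-\sigma^2/8}>0$.

### B.1 Removing the cash constraints

Fix a learning rule, a time $t$ and an $\mathcal F_t$-measurable $z\in[0,L]$. The *cash-free market* started at $(t,z)$ has $\hat z_t=z$ and $\hat P_t=P_t$. It uses the same profiles, directions and shocks as the real market, but its capacities are $\hat z_s$ and $L-\hat z_s$. Let $\hat j_s$ be its log impacts, and put
$$G_n(t,z)=\frac1n\,\mathbb E\Big[\sum_{s=t}^{t+n-1}\hat j_s\,\Big|\,\mathcal F_t\Big].$$

**Lemma B.1.** *Suppose that $\limsup_t\min\{k^t_\alpha,k^t_\beta\}>0$ almost surely. Suppose also that there are an integer $n$ and constants $m_-\le m_+<\sigma^2/2$ with $m_-\le G_n(t,z)\le m_+$ for all $(t,z)$. Then, almost surely,*
$$m_-\le\liminf_tM_t/t\le\limsup_tM_t/t\le m_+ .$$

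*Proof.* Let $\mathcal E$ be the event that $\min_py^p_t\ge L$ for all large $t$. On $\mathcal E$, the real market coincides with the cash-free market started at $(t,z_t)$ for some $t$. In each of these countably many markets, the sums of $\hat j_s$ over consecutive blocks of length $n$ are bounded and have conditional means in $[nm_-,nm_+]$. The martingale strong law then gives the conclusion on $\mathcal E$. It remains to prove that $\mathbb P(\mathcal E)=1$.

*Step 1: ample cash lasts forever with probability at least $1/2$.* Start the cash-free market at $(t,z_t)$, and let $g=(\sigma^2/2-m_+)/2>0$. Apply Azuma's inequality to the block sums and Gaussian tail bounds to the log shocks, and take a union bound over time. This gives a constant $R_0$, independent of $t$ and of the history, such that with conditional probability at least $1/2$,
$$\log(\hat P_s/P_t)\le R_0-g(s-t)\qquad\text{for all }s\ge t .$$
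On that event, $\sum_{s\ge t}\hat P_s\le R_1P_t$ for a constant $R_1$.

Set $H=3LR_1$ and suppose that $\min_py^p_t\ge H$. A trade in round $s$ transfers at most $2LP_s$ in cash. If the two markets agree up to round $s$, then on the event above each player's free cash at $s$ is at least
$$3LR_1P_t-2LR_1P_t\ge L\hat P_s .$$
Hence $y_s^p\ge L$, and the markets agree for one more round. By induction,
$$\mathbb P(\mathcal E\mid\mathcal F_t)\ge\tfrac12\qquad\text{on }\{\min\nolimits_py_t^p\ge H\}.\tag{4}$$

*Step 2: outside $\mathcal E$, trades vanish.* Let $\rho=(1+x)^{-1}-\bar a\in(0,1)$. Let $\tilde y^p_t$ be the free cash of $p$ just after the trade, divided by the trade price, so that $y^p_{t+1}=\tilde y^p_t/\varepsilon_{t+1}$. Impact raises the price by a factor of at most $1+x$, and $p$ buys at most $\bar ay_t^p$ shares. Therefore
$$\tilde y^p_t\ge\rho\,y^p_t .\tag{5}$$
The buyer has $y^p_t\ge|Q_t|$ and the seller has $\tilde y^p_t\ge|Q_t|$. Thus $\tilde y^p_t\ge\rho|Q_t|$ for both players.

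Let $\ell_t=\max\{a_tA_t,b_tB_t\}$. A trade of size $\ell_t$ occurs with conditional probability at least $\min\{\varphi,1-\varphi\}$. If also $\varepsilon_{t+1}\le\rho\ell_t/H$, then (4) applies at time $t+1$. Writing $\Phi$ for the distribution function of the shocks, we obtain
$$\mathbb P(\mathcal E\mid\mathcal F_t)\ge\tfrac12\min\{\varphi,1-\varphi\}\,\Phi(\rho\ell_t/H).$$
By Lévy's zero-one law, the left side tends to zero almost surely on $\mathcal E^c$. Since $\Phi>0$ on $(0,\infty)$, it follows that $\ell_t\to0$ almost surely on $\mathcal E^c$.

*Step 3: trades cannot vanish.* Let $w^{\mathbb T}_t=y_t^{\mathbb T}+L-z_t$ and $w^{\mathbb M}_t=y_t^{\mathbb M}+z_t$ be the players' free wealth, measured in shares. Expanding the sum of the two minima gives
$$A_t+B_t=\min\big\{L,\ w_t^{\mathbb T},\ w_t^{\mathbb M},\ (C-2c)/P_t\big\}.\tag{6}$$

Choose $\ell_\ast>0$ with $\Lambda\ell_\ast^\theta\le\rho\chi$, and suppose that $\ell_t\le\ell_\ast$. Fix a player, and let $f=y_t/w_t$ be its cash fraction. Valued at the trade price, its free wealth in shares is $\tilde w=w_t(1-f+fe^{-j_t})$, both before and after the trade. With $\tilde f=\tilde y_t/\tilde w$, we have $w_{t+1}=\tilde w(1-\tilde f+\tilde f/\varepsilon_{t+1})$. Convexity of $u\mapsto u^{-1/2}$ gives
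$$\mathbb E\big[(w_{t+1}/w_t)^{-1/2}\mid\mathcal F_t,\text{ direction}\big]\le(1-f+fe^{j_t/2})(1-\chi\tilde f).$$
On a sell, both factors are at most $1$. On a buy, $\tilde w\le w_t$, so (5) gives $\tilde f\ge\rho f$. Also $e^{j_t/2}\le1+\rho\chi$. The product is then at most $(1+\rho\chi f)(1-\rho\chi f)\le1$. Similarly,
$$\mathbb E[\sqrt{P_{t+1}}\mid\mathcal F_t]\le(1+\chi)(1-\chi)\sqrt{P_t}\le\sqrt{P_t}.$$

It follows that
$$V_t=(w_t^{\mathbb T})^{-1/2}+(w_t^{\mathbb M})^{-1/2}+\sqrt{P_t}$$
is a nonnegative supermartingale when started at any fixed time and stopped as soon as $\ell_t>\ell_\ast$. Hence $\sup_tV_t<\infty$ almost surely on $\{\ell_t\to0\}$. By (6), $\inf_t(A_t+B_t)>0$ on that event. But
$$\ell_t\ge\tfrac12\min\{a_t,b_t\}(A_t+B_t),$$
and $\limsup_t\min\{a_t,b_t\}>0$ by hypothesis. So $\mathbb P(\ell_t\to0)=0$, and Step 2 gives $\mathbb P(\mathcal E)=1$. ∎

### B.2 Proof of Theorem 2.1

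We prove part 2 first. We may assume that $m(\pi)+\epsilon<\sigma^2/2$.

Under the constant profile $\pi$, two copies of (1) with the same directions approach each other by a factor of at most $1-\min\{a,b\}$ per round. The log impact is uniformly continuous in the inventory. Comparing with a stationary copy, we find $n_0$ such that the expected average log impact over $n_0$ rounds is within $\epsilon/3$ of $m(\pi)$, from every initial inventory.

For each of the $2^{n_0}$ sequences of directions, the average of $\hat j_s$ is a continuous function of the initial inventory and the $n_0$ profiles used. By compactness, there is $D_0>0$ such that replacing all these profiles by $\pi$ changes the average by at most
$$\frac\epsilon3+\frac{D_0}{n_0}\sum_s\|\pi_s-\pi\|^2 .$$
If the rule tracks $\pi$ with error $d$ and $n$ is a multiple of $n_0$, averaging over blocks gives
$$|G_n(t,z)-m(\pi)|\le2\epsilon/3+D_0(d+R/n).$$
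This is at most $\epsilon$ for $d=\epsilon/(6D_0)$ and large $n$. Since $\underline k>0$, Lemma B.1 applies and proves part 2.

For part 1, fix $\epsilon$, the corresponding $d$, and a time $t_0$. Modify the rule so that it plays $\pi$ from the first $t\ge t_0$ at which $\|\pi_t-\pi\|^2>d$. The modified rule tracks $\pi$ with error $d$. It agrees with the original rule at all times on an event whose probability tends to one as $t_0\to\infty$. So the original rule satisfies $\limsup_t|M_t/t-m(\pi)|\le\epsilon$ almost surely, for every $\epsilon>0$. ∎

### B.3 Proof of Theorem 2.2

Let $\zeta$ be stationary, and put $U=a\zeta$ and $U'=b(1-\zeta)$. Assume first that $a\ge b$. We claim that
$$\mathbb E\,g(U')\le\mathbb E\,g(U)\qquad\text{for every continuous convex }g\text{ on }[0,\infty).\tag{7}$$

Multiply $U$ and $U'$ by $(a+b)/(ab)$. By (1), the rescaled variables are stationary for the respective kernels
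$$
\begin{aligned}
Tg(u)&=\tfrac12g\big((1-a)u\big)+\tfrac12g\big((1-b)u+a+b\big),\\
T'g(u)&=\tfrac12g\big((1-b)u\big)+\tfrac12g\big((1-a)u+a+b\big).
\end{aligned}
$$
The two pairs of points have the same midpoint. For $u\ge0$, the first pair is at distance $a+b+(a-b)u$, which is at least the distance $|a+b-(a-b)u|$ of the second. Hence $T'g\le Tg$ for convex $g$.

The operator $T$ preserves convexity, and $T'$ preserves inequalities. By induction, $(T')^ng\le T^ng$ for all $n$. Started at $u=1$, both chains stay bounded and converge in law to their stationary distributions. This proves (7).

The function $u^\theta+\frac12\theta(1-\theta)u^2$ is concave on $[0,1]$, and it extends linearly to a concave function on $[0,\infty)$. Also, (7) implies $\mathbb EU=\mathbb EU'$, so $\mathbb EU^2-\mathbb EU'^2=(a^2-b^2)\operatorname{Var}\zeta$. Applying (7) to the negative of this function gives
$$\Delta:=\mathbb E\,U^\theta-\mathbb E\,U'^\theta\le-\tfrac12\theta(1-\theta)(a^2-b^2)\operatorname{Var}\zeta\le0 .\tag{8}$$
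Since $\log(1+u)<u$ for $u\ne0$, equation (2) yields $m(\pi)<\frac12\lambda L^\theta\Delta\le0$. Theorem 2.1 proves part 1.

If $a<b$ and $\theta<1$, exchange $a$ with $b$ and $\zeta$ with $1-\zeta$ in (8). The two maps in (1) have no common fixed point, so $\operatorname{Var}\zeta>0$, and we get $\Delta>0$. The law of $\zeta$ does not depend on $\lambda$. Hence $m(\pi)=\frac12\lambda L^\theta\Delta+O(\lambda^2)$, which lies in $(0,\sigma^2/2)$ for small $\lambda$. Theorem 2.1 proves part 2. ∎

### B.4 Proof of Lemma 3.1

Let $g=\lambda$ for a coordinate of the taker and $g=\underline k$ for a coordinate of the maker. When its block is selected, $X_{t+1}\le(X_t-h)_+$, where $h=\eta(g+\xi)$ and $\xi\sim\mathcal N(0,\tau^2)$. Otherwise $X_{t+1}=X_t$.

For $X\ge0$ and real $h$,
$$(X-h)_+^3\le X^3-3X^2h+3Xh^2+|h|^3 .$$
Take expectations and use $3X\,\mathbb Eh^2\le\eta gX^2+O(\eta^3)$. If $p_0\in\{\varphi,1-\varphi\}$ is the probability of selecting the block, we obtain
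$$\mathbb E[X_{t+1}^3\mid\mathcal F_t]\le X_t^3-2p_0\eta gX_t^2+O(\eta^3).$$
Sum over $n$ rounds, use that $X_t$ is bounded, and divide by $2p_0\eta g$. ∎

### B.5 Proof of Theorem 3.2

By Lemma 3.1, PSGA tracks $\pi^\circ$ with error $O(\eta^2)$. By Theorem 2.1, it therefore suffices to show that $m(\pi^\circ)<0$ in parts 1 and 3, and that $0<m(\pi^\circ)<\sigma^2/2$ in part 2. Part 3 follows from Theorem 2.2, since $K>\underline k$.

Write $a=\bar a$ and $b=\underline b$. On one two-sided sequence of directions, construct the stationary chain (1) together with the stationary chain
$$Z\mapsto(1-a)Z\ \text{ on a buy},\qquad Z\mapsto Z+1\ \text{ on a sell},$$
by starting both at zero in the remote past. Grouping past sells by the number of buys that followed them shows that $aZ$ has the law of $\bar N$.

The maps are increasing and $\zeta+b(1-\zeta)\le\zeta+b$, so $\zeta\le bZ$. Stationarity gives
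$$\mathbb E\zeta=\frac{\nu b}{a+\nu b},\qquad \mathbb EZ=\frac\nu a .$$
Hence $\mathbb E|Z-\zeta/b|\to0$ and $\mathbb E\zeta\to0$ as $\underline k\to0$. Since $b^\theta=\underline k$, equation (2) reads
$$m(\pi^\circ)=\varphi\,\mathbb E\log\!\big(1+\Lambda L^\theta\underline k\,(a\zeta/b)^\theta\big)+(1-\varphi)\,\mathbb E\log\!\big(1-\lambda L^\theta\underline k\,(1-\zeta)^\theta\big).$$
After division by $\underline k$, the two integrands are bounded in absolute value by $x(aZ)^\theta$ and $\bar j$. The variable $Z$ has all moments, so dominated convergence gives
$$\lim_{\underline k\to0}\frac{m(\pi^\circ)}{\underline kL^\theta}=\varphi\Lambda\,\mathbb E[\bar N^\theta]-(1-\varphi)\lambda=\varphi\lambda\,\mathbb E[\bar N^\theta]\,(r-r^\star).$$
Thus $m(\pi^\circ)$ tends to zero and, for small floors, has the sign of $r-r^\star$. This proves part 2 and the first claim of part 1.

For $\theta\le1$, use $\log(1+u)\le u$, $\zeta\le bZ$ and $(1-\zeta)^\theta\ge1-\zeta$ to get
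$$\frac{m(\pi^\circ)}{\underline kL^\theta}\le\varphi\Lambda\,\mathbb E[\bar N^\theta]-(1-\varphi)\lambda\,\frac{a}{a+\nu b}.$$
The right side is negative exactly when $r(1+\nu b/a)<r^\star$. ∎

### B.6 Proof of Theorem 3.4

We verify the hypotheses of Lemma B.1. The noise is Gaussian, so from any state the next two updates set $k_\alpha=k_\beta=K$ with probability bounded below. By the conditional Borel–Cantelli lemma, this happens infinitely often.

Let $\Gamma=1-(2-\sqrt2)\varphi(1-\varphi)$, and choose $K_0\in(0,K)$ with $r\psi(K_0)\Gamma<1$. Take $n=\lceil\eta^{-3}\rceil$. We work in the cash-free market started at any $(t,z)$, omit hats, and write
$$\langle Y\rangle=\frac1n\,\mathbb E\Big[\sum_{s=t}^{t+n-1}Y_s\,\Big|\,\mathcal F_t\Big].$$
Constants in $O(\cdot)$ do not depend on $\eta$, $t$, $z$ or the maker's rule. Let $S_s$ be the indicator of a sell, and let $q_s=b_s(L-z_s)$ be the size that a sell would have. Lemma 3.1 and Markov's inequality give
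$$\langle b\rangle=\langle k_\beta^2\rangle=O(\eta^2),\qquad\langle\mathbf 1\{k_\alpha<K_0\}\rangle=O(\eta^2).\tag{9}$$

*Buys.* On a buy with $k^s_\alpha>0$, we have $\sqrt{Q_s}=\psi(k^s_\alpha)(\sqrt{z_s}-\sqrt{z_{s+1}})$. Since $\psi$ is decreasing, every buy satisfies
$$\sqrt{Q_s}\le\psi(K_0)\big(\sqrt{z_s}-\sqrt{z_{s+1}}\big)+\sqrt L\,\mathbf 1\{k^s_\alpha<K_0\}.$$
The total decrease of $\sqrt z$ over buys differs from its total increase over sells by at most $\sqrt L$. Therefore
$$\big\langle(1-S)\sqrt{|Q|}\big\rangle\le\psi(K_0)\big\langle S(\sqrt{z+q}-\sqrt z)\big\rangle+O(\eta^2).\tag{10}$$

*Sells.* We always have $\sqrt{z+q}-\sqrt z\le\sqrt q$. When $z\ge q$, the bound improves to $(\sqrt2-1)\sqrt q$.

Consider the event that rounds $s$ and $s+1$ are both sells and that the $\alpha$-block is selected between them. Given $\mathcal F_s$, it has probability $\varphi(1-\varphi)^2$. On this event,
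$$q_{s+1}=(1-b_s)q_s\le z_{s+1},\qquad\sqrt{q_{s+1}}\ge\sqrt{q_s}-b_s\sqrt L .$$
So the improved bound saves at least $(2-\sqrt2)(\sqrt{q_s}-b_s\sqrt L)$ in round $s+1$. With (9), this gives
$$\big\langle S(\sqrt{z+q}-\sqrt z)\big\rangle\le(1-\varphi)\,\Gamma\,\langle\sqrt q\rangle+O(\eta^2).\tag{11}$$

Now $j_s\le\Lambda\sqrt{Q_s}$ on buys and $j_s\le-\lambda\sqrt{q_s}$ on sells. Combining (10) and (11),
$$G_n(t,z)\le-(1-\varphi)\lambda\big(1-r\psi(K_0)\Gamma\big)\langle\sqrt q\rangle+O(\eta^2).\tag{12}$$

*Size of the sells.* Inventory is bounded, so $\varphi\langle az\rangle=(1-\varphi)\langle q\rangle+O(1/n)=O(\eta^2)$. By (9),
$$\langle z\rangle\le K_0^{-2}\langle az\rangle+L\langle\mathbf 1\{k_\alpha<K_0\}\rangle=O(\eta^2).$$
Let $\eta\le K$. If the $\beta$-block is selected and $\xi_s\le-\Lambda-1$, then $k_\beta^{s+1}\ge\eta$. This event has a fixed probability $p_1>0$, so $\langle k_\beta\rangle\ge p_1\eta(1-1/n)$. Since $\sqrt{q_s}\ge k^s_\beta\sqrt L-z_s/\sqrt L$, we get
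$$\langle\sqrt q\rangle\ge p_1\eta\sqrt L-O(\eta^2).$$
By (12), $G_n(t,z)\le-c_1\eta$ for some $c_1>0$ and all small $\eta$.

For the lower bound, $j_s\ge\log(1-xk^s_\beta)\ge-\bar j\,k^s_\beta$. Hence $G_n(t,z)\ge-\bar j\,\langle k_\beta^2\rangle^{1/2}\ge-c_2\eta$ by (9). Lemma B.1 completes the proof. ∎

### B.7 Proof of Theorem 4.1

A feasible buy has $Q_t\le\min\{I,C/P_t\}$. Choose $\bar P$ such that $\bar\alpha(P)\sqrt C\le\chi P^{3/2}$ for all $P\ge\bar P$. Then $\delta_t\le\chi P_t$ if $P_t\ge\bar P$, and $\delta_t\le\bar\alpha(\bar P)\sqrt I$ otherwise. Therefore
$$\mathbb E[\sqrt{P_{t+1}}\mid\mathcal F_t]\le(1-\chi)\sqrt{1+\chi}\,\sqrt{P_t}+\big(\bar\alpha(\bar P)\sqrt I\big)^{1/2}.$$
The coefficient of $\sqrt{P_t}$ is below one, so $\sup_t\mathbb E\sqrt{P_t}<\infty$.

By Jensen's inequality, $\log c\le\mathbb E\log W_T^p\le2\log\mathbb E\sqrt{C+IP_T}$, and so $J^p=0$. By Markov's inequality and the Borel–Cantelli lemma, $\sqrt{P_t}\le t^2$ for all large $t$ almost surely. Since $t^{-1}\log F_t\to-\sigma^2/2$, the bound on $M_t/t$ follows.

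For the converse, choose $g$ with $\log(1+g)>\sigma^2$, and $u>0$ with $u(1+g)<C_1^{\mathbb T}-c$.

- In odd rounds, set $\alpha_t=gP_t^{3/2}/\sqrt u$ and $Q_t=u/P_t$. Then $\delta_t=gP_t$, and the taker pays $u(1+g)$.
- In even rounds, set $\alpha_t=\beta_t=0$ and $Q_t=-u(1+g)/P_t$, which returns this cash.
- Stop trading forever if a trade would bring a player's free inventory below half its initial value.

This profile is feasible. Without stopping, the price process does not depend on $u$ and grows at exponential rate $\frac12(\log(1+g)-\sigma^2)>0$. In particular $\sum_t1/P_t<\infty$ almost surely. Total volume is at most $u(1+g)\sum_t1/P_t$, so for small $u$ trading continues forever with positive probability. On that event, both players' wealth grows at the rate of the price. Otherwise it remains at least $c$. Fatou's lemma gives $\liminf_T\frac1T\mathbb E\log W_T^p>0$. ∎
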